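# The Sample Size and Capacity Limits of Certification at a Spectral Stability Boundary

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper determines how much data is needed to certify that an estimated feedback system is stable. The cross-impact matrix has arbitrary dimension and Jordan structure and is observed with Gaussian error of Kronecker covariance. At every stable matrix, an explicit resolvent functional gives the smallest sample size attainable by any valid procedure, up to a logarithmic factor that cannot be removed. When many singular directions of the resolvent matter, there is a sharp threshold: reliable certification is impossible below one half of the largest squared Frobenius norm of the noise-weighted resolvent, and possible above it. A single rule, with four degrees of freedom in every dimension, attains the general bound and comes within a factor of two of the sharp threshold. Projection of the full Wald region loses a factor nearly proportional to the dimension at every stable matrix. The threshold also identifies the largest capacity that the data can support.

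**Keywords:** cross-impact; spectral inference; instance optimality; pseudospectra; real stability radius; capacity control

**JEL classification:** C12; C13; C55; G11

## 1. Introduction

A market in which positions move prices is stable only while the spectrum of its feedback operator stays inside a half-plane. Rodríguez Domínguez (2026) studies how to decide this from an estimated operator. Eigenvalue collisions invalidate the delta method, so that paper projects a confidence region for all inputs and abstains when the region meets the boundary. The guarantee is uniform, but it is costly. With two assets, a nominal 95 per cent interval covers in 99.992 per cent of the reported simulations.

An abstention can mean that the data are uninformative, or that the procedure is wasteful. The distinction matters because each abstention reduces deployable capacity. The impossibility result in that paper concerns a scalar operator, so it cannot separate these explanations for a large or nonnormal system.

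This paper separates them, matrix by matrix, in a Gaussian experiment with Kronecker covariance. Let $R(z)$ be the resolvent of the system, weighted by the estimation noise. When many of its singular values contribute, the sample size at which certification becomes reliable is

$$
T^*\sim\tfrac12\sup_z\|R(z)\|_F^2 ,
$$

with the supremum taken over the unstable half-plane. Below this value, every valid procedure abstains with probability bounded away from zero, even one designed for the true matrix. The relevant quantity is neither the spectral margin nor the stability radius, which depends only on the leading singular values of the resolvent. A related formula holds for every stable matrix, with no condition on the singular values, up to a logarithm.

The lower bounds construct random real perturbations that destabilize the system exactly and cannot be reliably detected. The upper bounds follow the resolvent along a Brownian path from the true matrix to its estimate. They show that a simple rule, whose critical value does not grow with dimension, is nearly optimal at all stable matrices simultaneously.

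Section 2 reviews earlier work. Section 3 states the results, Section 4 gives examples and limitations, and Section 5 concludes. The appendices contain the proofs.

## 2. Related literature and positioning

The boundary, the option to abstain, and the capacity problem come from Rodríguez Domínguez (2026). The closest statistical object is the sampling pseudospectrum of Wormell (2026), whose indicator reduces to $\|R(z)\|_F^{-2}$ in the present model. For more general sampling schemes, Wormell gives sufficient conditions for eigenvalue localization and a fixed-dimensional asymptotic test at eigenvalues of geometric multiplicity one. The question here is the limit over all valid procedures.

Costa et al. (2026) study the precision of stability estimates for Ornstein–Uhlenbeck processes through Fisher information and Wishart approximations. Tsiamis and Pappas (2021) show that identifying some linear systems takes exponentially many observations.

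The Frobenius norm of the resolvent is also known to describe the limiting spectrum of a bounded deterministic matrix plus independent noise (Bordenave and Capitaine, 2016). That theory locates the point at which noise makes the estimate itself unstable. The information threshold found here lies at half that sample size. For a scalar multiple of the identity, the factor one half corresponds to the detection threshold for a spiked Wigner matrix. The second-moment method used below is standard in that setting (Perry et al., 2018).

Three further ideas are borrowed. Real perturbations are handled through the stability-radius formula of Qiu et al. (1995). Theorem 1 is a counterpart, for complex roots under real noise, of the chi-square bounds for smallest roots in Schott (1984) and Guggenberger et al. (2012). The compensating drift in Lemma C.1 follows the random characteristics of von Soosten and Warzel (2019).

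## 3. Model, certification, and capacity limits

### 3.1 Boundary and observation model

Let $Q\succ0$ be conditional risk, $K$ a real $p\times p$ cross-impact matrix with $p\ge2$, and $c>0$ capacity. The margin is

$$
m(K)=\tfrac12+\min\operatorname{Re}\operatorname{spec}(cQ^{-1}K).
$$

The matrix $K$ is *subcritical* if $m(K)>0$. Equivalently, $K+zQ$ is invertible throughout $\mathbb H=\{z:\operatorname{Re}z\ge 1/(2c)\}$. The observation is

$$
\widehat K=K+T^{-1/2}B_1GB_2, \tag{3.1}
$$

where $G$ has independent real standard normal entries. The inputs $Q,c$ and the real invertible matrices $B_1,B_2$ are known. Equation (3.1) is the exact law of least squares in a Gaussian multivariate regression with fixed design. It is also the limit law of instrumental variables with homoskedastic, serially uncorrelated errors. No restriction is placed on $K$.

Fix $\alpha,\beta\in(0,1/2)$. A *certifier* $\psi(\widehat K)\in[0,1]$ gives the probability of declaring the system subcritical. It is *valid* if $E_{K_0}\psi\le\alpha$ whenever $m(K_0)\le0$. Its *power* at a subcritical $K$ is $E_K\psi$.

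A prime denotes the transpose and a star the conjugate transpose. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, with $\|N\|=\sigma_1$, $\|N\|_F^2=\sum\sigma_j^2$ and $\|N\|_4^4=\sum\sigma_j^4$.

### 3.2 A certificate with four degrees of freedom

Let $r_\alpha^2$ be the $1-\alpha$ quantile of $\chi^2_4$, so that $r_{0.05}\approx3.08$. Define

$$
\psi_T=\mathbf 1\left\{m(\widehat K+T^{-1/2}B_1EB_2)>0\ \text{ for every real }E\text{ with }\|E\|\le r_\alpha\right\}. \tag{3.2}
$$

Since $\|G\|$ is about $2\sqrt p$, this neighborhood almost never contains $K$ when $p$ is large. It nevertheless covers any given root.

**Theorem 1 (dimension-free validity).** *Let $K$ be arbitrary and let $z\in\mathbb C$ satisfy $\det(K+zQ)=0$. There is a real random matrix $E$ such that $\|E\|_F^2$ is stochastically dominated by $\chi_4^2$ and*

$$
\det(\widehat K+T^{-1/2}B_1EB_2+zQ)=0 .
$$

*Consequently $\psi_T$ is valid for every $p$ and $T$.*

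For a complex square matrix $N$ and $\gamma\in(0,1]$, put

$$
P_\gamma(N)=\begin{pmatrix}\operatorname{Re}N&-\gamma\operatorname{Im}N\\ \gamma^{-1}\operatorname{Im}N&\operatorname{Re}N\end{pmatrix},
\qquad \mu(N)=\inf_{\gamma}\sigma_2(P_\gamma(N)).
$$

The theorem of Qiu et al. (1995) states that

$$
\min\{\|D\|:D\text{ real},\ \det(I+DN)=0\}=1/\mu(N), \tag{3.3}
$$

the set being empty when $\mu(N)=0$. Thus $\psi_T=1$ exactly when $\widehat K$ is subcritical and $\mu(B_2(\widehat K+zQ)^{-1}B_1)<\sqrt T/r_\alpha$ at every $z\in\partial\mathbb H$. Checking this is a search over two scalars in any dimension.

### 3.3 The sample size required at a given matrix

Let $\tau(N)=(\sum_{j\ge2}\sigma_j(N)^2)^{1/2}$, the Frobenius distance from $N$ to the matrices of rank at most one. For subcritical $K$, set $R(z)=B_2(K+zQ)^{-1}B_1$ and

$$
\Gamma=\sup_{z\in\mathbb H}\inf_\gamma\tau(P_\gamma(R(z)))^2,\qquad
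F=\sup_{z\in\mathbb H}\|R(z)\|_F^2,\qquad
F_4=\sup_{z\in\mathbb H}\|R(z)\|_4^2. \tag{3.4}
$$

Always $F_4\le F$ and $0<\Gamma\le2F$. If $F$ is attained at a real $z$, then $\Gamma\ge F$.

**Theorem 2 (sample size at every stable matrix).** *Let $K$ be subcritical.*

*(a) Every valid certifier has power at most $\alpha+144\sqrt{T/\Gamma}$ at $K$.*

*(b) There is a constant $C$, depending only on $\alpha$, such that $\psi_T$ has power at least $1-\beta$ at $K$ whenever $T\ge C\,\Gamma\log(p/\beta)$.*

The logarithm is necessary for some matrices, as Section 4 shows. The next result gives the leading constant when $F/F_4$ is large compared with $\log p$. This ratio is of order $\sqrt k$ when $k$ comparable singular values dominate the resolvent.

**Theorem 3 (sharp threshold).** *For $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\alpha$ and $\varepsilon$, such that the following hold at every subcritical $K$.*

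*(a) If $T\le(1-\varepsilon)F/2$ and $F\ge CF_4$, every valid certifier has power at most $1-(1-\alpha)^2\varepsilon^2/16$.*

*(b) If $T\ge(1+\varepsilon)F/2+CF_4\log(p/\beta)$, some valid certifier has power at least $1-\beta$.*

*(c) If $T\ge(1+\varepsilon)F+CF_4\log(p/\beta)$, the rule $\psi_T$ has power at least $1-\beta$.*

Consider any sequence of problems along which

$$
\frac{F}{F_4\log p}\to\infty,\qquad \frac TF\to\theta. \tag{3.5}
$$

Power tending to one is then impossible for $\theta<1/2$ and possible for $\theta>1/2$. The certifier in (b) is valid against every $K_0$ with $m(K_0)\le0$, but it is designed for the alternative $K$. It therefore establishes the power envelope. The rule $\psi_T$ uses no knowledge of $K$ and succeeds for $\theta>1$.

For comparison, the projected rule in this experiment replaces the ball in (3.2) by $\|E\|_F^2\le q$, where $q$ is the $1-\alpha$ quantile of $\chi^2_{p^2}$.

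**Proposition 4 (cost of projection).** *Let $p\ge4$. If the projected rule has power at least $1/2$ at a subcritical $K$, then $T\ge(p-3)^2\Gamma/(4p)$.*

At fixed error levels, projection thus needs at least a constant times $p/\log p$ as many observations as $\psi_T$, at every subcritical matrix.

### 3.4 From sample size to a capacity limit

Let $d(K)=\max\{0,-\min\operatorname{Re}\operatorname{spec}(Q^{-1}K)\}$. Capacity $a$ is subcritical exactly when $a<1/(2d(K))$, with $1/0=\infty$. Call a capacity bound $\widehat a$ valid if $P_K\{\widehat a>1/(2d(K))\}\le\alpha$ for all $K$. Define

$$
\widehat a_T=\Bigl[\,2\max_{E\text{ real},\ \|E\|\le r_\alpha}d(\widehat K+T^{-1/2}B_1EB_2)\Bigr]^{-1}.
$$

**Corollary 5 (certifiable capacity).** *The bound $\widehat a_T$ is valid. Suppose that $K$ is subcritical at capacity $a$ and that (3.5) holds with $c=a$.*

*(a) If $\theta<1/2$, no valid bounds satisfy $P_K\{\widehat a>a\}\to1$.*

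*(b) If $\theta>1/2$, some valid bounds satisfy $P_K\{\widehat a\ge a\}\to1$.*

*(c) If $\theta>1$, then $P_K\{\widehat a_T>a\}\to1$.*

Because $F$ increases with capacity, the limiting certifiable capacity in this regime is the solution of $F=2T$.

## 4. Examples, interpretation, and limits

### 4.1 Three spectral geometries

Take $Q=B_1=B_2=I$.

*A repeated semisimple root.* Let $K=-kI$ with $k\ge0$, and let $g=1/(2c)-k>0$. Then $F=p/g^2$ and $F_4=\sqrt p/g^2$. The threshold is $p/(2g^2)$, although neither the margin nor the stability radius depends on $p$. The capacities solving $F=2T$ and $F=T$ are

$$
\frac1{2k+\sqrt{2p/T}}\qquad\text{and}\qquad\frac1{2k+2\sqrt{p/T}} .
$$

The proof of Proposition 4 shows that projection cannot reliably certify more than $1/(2k+2(p-3)/\sqrt T)$.

*A defective root.* Let $K$ be a nilpotent Jordan block. Every capacity is subcritical, but the corner entry of the resolvent gives $\Gamma\ge(2c)^{2p}$. Every valid certifier therefore has power at most $\alpha+144\sqrt T(2c)^{-p}$. For any fixed capacity above $1/2$, certification requires a sample exponential in $p$.

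*Many separated oscillations.* Let $p$ be even and $g=1/(2c)$. Let $K$ be block diagonal with skew-symmetric $2\times2$ blocks having eigenvalues $\pm ijg$, for $j=1,\dots,p/2$. Comparison with an integral gives $\Gamma\le2(1+\pi)/g^2$. Subtracting $gI_2$ from a uniformly chosen block puts the system on the boundary. For this perturbation the second moment in (B.1) below is $1+(2/p)(e^{2Tg^2}-1)$. Hence power is at most $\alpha+o(1)$ when $T\le(\log p)/(4g^2)$. The logarithm in Theorem 2 is therefore unavoidable for all procedures.

### 4.2 Scope

Suppose the error has a known covariance lying between $k_1$ and $k_2$ times the covariance in (3.1). Adding independent Gaussian noise converts the more precise experiment into the less precise one. The lower bounds then hold with $T/k_1$ in place of $T$, and the upper bounds hold, for randomized rules, with $T/k_2$. Taking $Q=I$ and $c=1$, and letting $K$ be the feedback operator itself, this covers the Gaussian limit in Theorem 1 of Rodríguez Domínguez (2026), where all three inputs are estimated. The bounds then lose the ratio $k_2/k_1$.

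The sharp constant is proved only for model (3.1). The best constant in $[1/2,1]$ that one rule can attain at all matrices is not determined. Declarations of supercriticality are not studied. The constants $C$ have not been optimized, so Theorem 3 is not a numerical calibration for small markets. Theorem 1 has no unspecified constants.

## 5. Conclusion

The amount of data needed to certify stability is governed by the singular values of the noise-weighted resolvent taken together. Their sum of squares, adjusted for real perturbations, determines the requirement at every stable matrix up to a logarithm. When many directions contribute, the requirement is asymptotically one half of the largest squared Frobenius norm. Abstention below that level is forced by the data. Most of the additional sample demanded by projection in large systems can be saved without weakening the guarantee.

## Appendix A. Validity and the cost of projection

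Replace $\widehat K,K,Q$ by their images under $N\mapsto\sqrt T B_1^{-1}NB_2^{-1}$. The roots of $\det(K+zQ)$ are unchanged, and the new resolvent is $T^{-1/2}R(z)$. All proofs therefore assume

$$
T=1,\qquad \widehat K=K+G,\qquad M(z)=K+zQ,\qquad R(z)=M(z)^{-1},
$$

with $\Gamma,F,F_4$ divided by the original $T$. Only invertibility of $Q$ is used.

### Proof of Theorem 1

Write $M=M(z)$ and choose $v\ne0$ with $Mv=0$. Let $\Pi$ be the orthogonal projection onto a real plane containing $\operatorname{Re}v$ and $\operatorname{Im}v$, and put $\Pi^\perp=I-\Pi$. The matrices $G\Pi$ and $G\Pi^\perp$ are independent. Condition on the second.

The equation $w^*(M+G)\Pi^\perp=0$ imposes at most $p-2$ complex constraints. Choose measurably a two-dimensional complex space $\mathcal W$ of solutions. Within the Euclidean space of real matrices satisfying $H=H\Pi$, the subspace

$$
\mathcal N=\{H:w^*Hv=0\text{ for all }w\in\mathcal W\}
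$$

has real codimension at most four. Decompose $G\Pi=H-E$ with $H\in\mathcal N$ and $E\perp\mathcal N$. Conditionally, $\|E\|_F^2$ is chi-square with at most four degrees of freedom.

The matrix $M+G+E=M+G\Pi^\perp+H$ maps $v$ and the complexified range of $\Pi^\perp$ into $\mathcal W^\perp$. It sends a space of dimension $p-1$ into one of dimension $p-2$, so it is singular.

If $m(K)\le0$, take $z\in\mathbb H$. Then $\psi_T=1$ forces $\|E\|_F\ge\|E\|>r_\alpha$, which has probability at most $\alpha$. $\square$

### Proof of Proposition 4

Let $K_0$ be a Frobenius-nearest matrix to $K$ with $m(K_0)\le0$, at distance $d_0$. Theorem 1 applied to $K_0$ shows that $\widehat K$ is within $d_0+\|E\|_F$ of a matrix that is not subcritical. The median of $\chi^2_{p^2}$ exceeds $p^2-1$, so $\sqrt q\ge p-1$. Since $P\{\chi_4^2>4\}<1/2$, power of at least $1/2$ requires $d_0\ge p-3$.

Fix $z\in\mathbb H$ and write $\mu=\mu(R(z))$. If $\mu>0$, (3.3) gives a real $\Delta$ of norm $1/\mu$ and a vector $y\neq0$ with $(M(z)+\Delta)y=0$. Composing $\Delta$ with the projection onto the span of $\operatorname{Re}y$ and $\operatorname{Im}y$ preserves this equation and leaves rank at most two. Thus $\mu\le\sqrt2/d_0$ in all cases. It follows that

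$$
\inf_\gamma\tau(P_\gamma(R(z)))^2\le2p\mu^2\le4p/(p-3)^2 .\qquad\square
$$

## Appendix B. Information lower bounds

Let $\Delta$ be a bounded real random matrix with $m(K+\Delta)\le0$ almost surely. Throughout this appendix a tilde denotes an independent copy. Let $L$ be the likelihood ratio of $K+\Delta+G$ to $K+G$. Gaussian integration gives

$$
E_KL^2=E\exp\{\operatorname{tr}(\Delta'\widetilde\Delta)\}. \tag{B.1}
$$

A valid certifier satisfies $E_K[L\psi]\le\alpha$. By Cauchy–Schwarz,

$$
E_K\psi\le\alpha+\tfrac12(E_KL^2-1)^{1/2},\qquad
E_K(1-\psi)\ge\frac{(1-\alpha)^2}{E_KL^2}. \tag{B.2}
$$

### Proof of Theorem 2(a)

Fix $z\in\mathbb H$, write $R=R(z)=R_1+iR_2$ with $R_1,R_2$ real, and suppose $\phi=\inf_\gamma\tau(P_\gamma(R))>0$. The argument compresses $R$ to a random $6\times6$ matrix in which its Frobenius tails become individual singular values.

*Step 1: the compression.* Let $X_0$ and $W_0$ be real orthonormal $p\times2$ frames. Their spans contain, respectively, the right and left vectors of a leading singular pair of each of $R_1,R_2$. Put $R^\circ=W_0W_0'RX_0X_0'$. This operation is an orthogonal projection whose range contains a best rank-one approximation of each $R_l$. Hence $\|R_l-R_l^\circ\|_F\le\tau(R_l)$. Multiply the columns of $X_0,W_0$ by independent random signs, which leaves $R^\circ$ unchanged.

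For $l=1,2$, take a singular value decomposition $R_l=\sum_js_ju_jv_j'$ and independent random signs $e_j$. For $J$ equal to the set of odd indices or the set of even indices, put

$$
f_J=\sum_{j\in J}s_j^2,\qquad
x_J=f_J^{-1/4}\sum_{j\in J}e_js_j^{1/2}v_j,\qquad
w_J=f_J^{-1/4}\sum_{j\in J}e_js_j^{1/2}u_j,
$$

using zero vectors if $f_J=0$. Let $X_l$ and $W_l$ have these two vectors as columns. Then $W_l'R_lX_l$ is diagonal with entries $f_J^{1/2}$, each at least $\tau(R_l)/\sqrt2$.

*Step 2: an exact destabilizer.* Set $X=[X_0,X_1,X_2]$, $W=[W_0,W_1,W_2]$ and $s=\sigma_2(P_\gamma(W'RX))$. The three matrices

$$
P_\gamma(W_0'RX_0),\qquad W_1'R_1X_1,\qquad \gamma^{-1}W_2'R_2X_2
$$

are submatrices of $P_\gamma(W'RX)$, so their second singular values are at most $s$. The first is $4\times4$ and has the same nonzero singular values as $P_\gamma(R^\circ)$. Since $\tau$ is 1-Lipschitz in Frobenius norm,

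$$
\phi\le\tau(P_\gamma(R^\circ))+\sqrt2\,\tau(R_1)+\sqrt2\,\gamma^{-1}\tau(R_2)\le(\sqrt3+4)s\le6s .
$$

This holds for every $\gamma$. By (3.3), for each choice of signs there is a real $D$ with $\|D\|\le6/\phi$ and $\det(I+DW'RX)=0$. For $\Delta=XDW'$, this gives $\det(I+\Delta R)=0$. Therefore $m(K+\Delta)\le0$.

*Step 3: the second moment.* Let $Z=[X,W]$ and $\lambda=18/\phi^2$. Then

$$
|\operatorname{tr}(\Delta'\widetilde\Delta)|
\le\frac{36}{\phi^2}\|X'\widetilde X\|_F\|W'\widetilde W\|_F
\le\lambda\|Z'\widetilde Z\|_F^2 .
$$

Each of the twelve columns $z_a$ of $Z$ is linear in independent signs, and its covariance $\Omega_a$ satisfies $\|\Omega_a\|_F\le1$. Put $v_{ab}=z_a'\Omega_bz_a$ and $V=\sum_{a,b}v_{ab}$. Since $EV\le144$, the event $V\le288$ has probability at least $1/2$. Use the law of $\Delta$ conditioned on this event.

Given $Z$, and with $\widetilde Z$ unconditioned, $z_a'\widetilde z_b$ is sub-Gaussian with variance proxy $v_{ab}$. Jensen's inequality with weights $v_{ab}/V$ gives

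$$
E[\exp(\lambda\|Z'\widetilde Z\|_F^2)\mid Z]\le(1-2\lambda V)^{-1/2}
$$

when $2\lambda V<1$. Put $x=576\lambda=10368/\phi^2$. If $x\le1/2$, then

$$
E_KL^2-1\le4\{(1-x)^{-1/2}-1\}\le4x ,
$$

and (B.2) bounds power by $\alpha+\sqrt x\le\alpha+144/\phi$. If $x>1/2$, then $144/\phi>1$ and the bound is trivial. Optimizing over $z$ completes the proof. $\square$

### Proof of Theorem 3(a)

The hypothesis is $2/F\le1-\varepsilon$. Since $R(z)\to0$ at infinity, some $z\in\mathbb H$ attains $F$. Write its singular value decomposition as $R=V\Sigma U^*$. Let $\xi$ have independent entries uniform on the unit circle, and define

$$
x=U\Sigma^{1/2}\xi,\qquad w=V\Sigma^{1/2}\xi,\qquad y=Rx,\qquad \zeta=w'y/F .
$$

Then $w^*y=F$ exactly. When $|\zeta|<1$, put

$$
X=[x,\bar x],\qquad W=[w,\bar w],\qquad
D=\begin{pmatrix}1&\bar\zeta\\ \zeta&1\end{pmatrix}^{-1},\qquad
\Delta=-F^{-1}XDW^* .
$$

Conjugation interchanges the columns of $X$, the columns of $W$, and both indices of $D$. Thus $\Delta$ is real. Also $W^*y=F(1,\zeta)'$, so $\Delta y=-x$. Hence $(M(z)+\Delta)y=0$ and $m(K+\Delta)\le0$.

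*Step 1: truncation.* Put $\Omega_x=X^*U\Sigma U^*X$ and $\Omega_w=W^*V\Sigma V^*W$. For any matrix $A$, direct expansion gives

$$
E|\xi'A\xi|^2\le2\|A\|_F^2,\qquad E|\xi^*A\xi-\operatorname{tr}A|^2\le\|A\|_F^2 .
$$

If $J=\Sigma^{1/2}O\Sigma^{1/2}$ with $O$ unitary, Hölder's inequality for Schatten norms gives $\|J\|_F^2\le F$ and $\|J\|_4^2\le F_4$. So each of $J\Sigma$, $\Sigma J$ and $J^*J$ has Frobenius norm at most $F_4$.

With $O=V'V$, one has $F\zeta=\xi'J\Sigma\xi$. With $O=U^*\bar U$, the matrix $\Omega_x$ is the Gram matrix of $\Sigma\xi$ and $J\bar\xi$. Its first diagonal entry is $F$. Its second has mean at most $F$ and variance at most $F_4^2$. Its off-diagonal entry has second moment at most $2F_4^2$. The same statements hold for $\Omega_w$.

Let $\delta=\varepsilon/6$. By Chebyshev's inequality, the event

$$
|\zeta|\le\delta,\qquad \|\Omega_x\|\le(1+\delta)F,\qquad \|\Omega_w\|\le(1+\delta)F
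$$

has probability at least $1/2$ once $F\ge CF_4$. Use the law of $\Delta$ conditioned on this event.

*Step 2: the second moment.* Note that $\|D\|\le(1-\delta)^{-1}$ and $\|X^*\widetilde X\|_F^2=2|X^*\widetilde x|^2$, and likewise for $W$. With $\lambda=2(1-\delta)^{-2}F^{-2}$,

$$
|\operatorname{tr}(\Delta'\widetilde\Delta)|
\le\frac{\|X^*\widetilde X\|_F\|W^*\widetilde W\|_F}{(1-\delta)^2F^2}
\le\frac\lambda2\left(|X^*\widetilde x|^2+|W^*\widetilde w|^2\right).
$$

An unconditioned uniform phase satisfies $E\exp\{\operatorname{Re}(a\xi_j)\}\le\exp(|a|^2/4)$. Let $h$ be a circular complex Gaussian vector in $\mathbb C^2$ with $Ehh^*=I$. For every $2\times p$ matrix $A$ with $\lambda\|AA^*\|<1$,

$$
Ee^{\lambda|A\xi|^2}=Ee^{2\sqrt\lambda\operatorname{Re}(h^*A\xi)}\le Ee^{\lambda h^*AA^*h}\le(1-\lambda\|AA^*\|)^{-2}.
$$

Apply this to $\widetilde\xi$ with $AA^*=\Omega_x$ and with $AA^*=\Omega_w$. Here

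$$
\lambda(1+\delta)F\le(1+\delta)(1-\delta)^{-2}(1-\varepsilon)\le1-\varepsilon/2 .
$$

Convexity of the exponential, and a factor four for the two conditionings, give $E_KL^2\le16/\varepsilon^2$. The second inequality in (B.2) finishes the proof. $\square$

## Appendix C. Resolvent flow and power of the certificate

### Three noise maps

The following real-linear maps on real $p\times p$ matrices are used:

1. $\mathcal L(H)=H$, with $\kappa=1$;
2. $\mathcal L(H)=I_2\otimes H$, with $\kappa=1$;
3. $\mathcal L(H)=\frac12(O^*H+H'O)$ for a unitary $O$, with $\kappa=\frac12$.

Each satisfies $\|\mathcal L(H)\|\le\|H\|$ and $\|\mathcal L(H)\|_F\le\sqrt2\|H\|_F$. For $Z=\mathcal L(G)$ and deterministic complex $N,U,V$,

$$
E[ZNZ]=(1-\kappa)(\operatorname{tr}N)I+\mathcal T(N),\qquad \|\mathcal T(N)\|\le2\|N\|, \tag{C.1}
$$

$$
E\|UZV\|_F^2\le\{\kappa\|U\|_F^2+(1-\kappa)\|U\|^2\}\|V\|_F^2 . \tag{C.2}
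$$

Both follow from $E[GNG]=N'$ and $E[G'NG]=(\operatorname{tr}N)I$. In case 1, $\mathcal T$ is transposition. In case 2, it transposes each of the four blocks, and $E[Z'NZ]=(\operatorname{tr}N_{ab})_{ab}\otimes I\preceq(\operatorname{tr}N)I$ for $N\succeq0$. In case 3, $\mathcal T(N)=\frac14\{O^*(NO^*)'+(ON)'O\}$ has norm at most $\|N\|/2$, and (C.2) follows because $Z$ is Hermitian.

Let $G_t$ have independent standard Brownian entries, with $G_1=G$, and put $Z_t=\mathcal L(G_t)$. Given $N_0$, define

$$
N_t=\{I+N_0(Z_t+b_tI)\}^{-1}N_0,\qquad b_t=(1-\kappa)\int_0^t\operatorname{tr}N_s\,ds, \tag{C.3}
$$

for as long as the inverse exists. The second equation is a pathwise ordinary differential equation. In cases 1 and 2, $b_t=0$.

**Lemma C.1 (resolvent flow).** *Let $\varepsilon\in(0,1)$. Suppose that $\kappa\|N_0\|_F^2\le1-\varepsilon$ and $2(2/\varepsilon)^7\|N_0\|_4\le\eta\le\varepsilon/32$. With probability at least $1-6\exp\{-\varepsilon^2/(256\eta^2)\}$, the process exists on $[0,1]$ and satisfies*

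$$
\|N_t\|\le\eta,\qquad \|N_t\|_F^2\le4/\varepsilon,\qquad |\operatorname{tr}N_t-\operatorname{tr}N_0|\le2 .
$$

*Proof.* The case $N_0=0$ is trivial. Otherwise put $f_t=\|N_t\|_F^2$ and $g_t=\|N_t\|_4^4$, and stop when $g_t$ reaches $\eta^4$. Until then $\|N_t\|\le\eta$. The inverse in (C.3) equals $I-N_t(Z_t+b_tI)$, so it cannot explode earlier.

By Itô's formula and (C.1), the drift $b_t$ cancels the trace term:

$$
dN=-N\,dZ\,N+N\mathcal T(N)N\,dt .
$$

The drift of $N$ contributes at most $4\|N\|^2f$ to the drift of $f$. By (C.2), the Itô term is at most $(\kappa f+\|N\|^2)f$.

For $g$, the first-order change under an increment $h$ is $4\operatorname{Re}\operatorname{tr}(N^*NN^*h)$. The drift of $N$ therefore contributes at most $8\|N\|^2g\le8fg$. The second-order change is

$$
\|N^*h+h^*N\|_F^2+2\|hN^*\|_F^2 ,
$$

whose expectation for $h=NZN$ is at most $6fg$ by (C.2). Dropping the nonpositive Itô corrections of the logarithms gives

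$$
d\log f\le(\kappa f+5\eta^2)\,dt+d\mathcal M^{(1)},\qquad
d\log g\le14f\,dt+d\mathcal M^{(2)} .
$$

The quadratic variation rates of these martingales are at most

$$
8f^{-2}\sum\sigma_j(N)^6\le8\eta^2
\qquad\text{and}\qquad
32g^{-2}\sum\sigma_j(N)^{10}\le32\eta^2 .
$$

The real and imaginary martingale parts of $\operatorname{tr}N$ each have rate at most $2\|N^2\|_F^2\le2\eta^4$. By the exponential martingale inequality, with the stated probability, $\mathcal M^{(1)}\le\varepsilon/4$, $\mathcal M^{(2)}\le1$, and both trace martingales stay in $[-1,1]$ up to the stopping time or time one.

On this event put $u_t=\exp(-\kappa\int_0^tf)$. Since $5\eta^2\le\varepsilon/4$,

$$
-\dot u_t=\kappa f_tu_t\le\kappa e^{\varepsilon/2}f_0\le1-\varepsilon/2 .
$$

Thus $u_t\ge\varepsilon/2$, $f_t\le4/\varepsilon$ and $\exp\int_0^tf\le(2/\varepsilon)^2$. It follows that

$$
g_t\le e\,(2/\varepsilon)^{28}g_0\le e\eta^4/16<\eta^4 ,
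$$

so the process is not stopped by time one. Finally, the drift of $\operatorname{tr}N$ has modulus at most $2\eta f\le1/4$, which gives the trace bound. $\square$

The next lemma gives uniformity in $z$ without a bound on $\|K\|$.

**Lemma C.2 (rational families).** *Consider a matrix of order at most $2p$ that depends on at most three real variables. Suppose the real and imaginary parts of its entries are ratios $h_e/h_0$ of polynomials of degree $O(p^2)$. For $\delta\le1/2$, any set of its values in the Frobenius ball of radius two contains a Frobenius $\delta$-net of size at most $(p/\delta)^{O(1)}$.*

*Proof.* A family of $s$ polynomials of degree at most $D$ in three variables realizes $O((sD)^3)$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). Apply this to $h_0$ and all $h_e-yh_0$, with $y$ on a grid of mesh at most $\delta/(3p)$ covering $[-2,2]$. Two values in the set with the same pattern differ by at most $\delta$. Keep one value from the set for each pattern that occurs. $\square$

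For the remaining proofs put

$$
\rho=p\sqrt{2/(\alpha\beta)},\qquad \delta=\frac1{8(\rho+r_\alpha)^2},\qquad \eta=\{C_1\log(p/\beta)\}^{-1/2}.
$$

Doob's inequality gives $P\{\sup_{t\le1}\|G_t\|_F>\rho\}\le\alpha\beta/2$. Nets from Lemma C.2 have size at most $(p/\beta)^{C(\alpha)}$. Choose $C_1$ large, depending only on $\alpha$ and the value of $\varepsilon$ used in Lemma C.1. The failure probabilities in that lemma then sum to at most $\beta/2$ over any two such nets, and $\eta$ is below any required constant.

### Proof of Theorems 2(b) and 3(c)

For each $z\in\partial\mathbb H$ we construct a matrix $N(z)$ such that, for every real $H$,

$$
I+N(z)\mathcal L(H)\text{ invertible}\ \Longrightarrow\ M(z)+H\text{ invertible}. \tag{C.4}
$$

For Theorem 3(c), take case 1 and $N(z)=R(z)$. Then $\|N(z)\|_F^2\le1-\varepsilon/2$ and $\|N(z)\|_4^2\le F_4$. For large $C$, Lemma C.1 applies with $\varepsilon/2$. Lemma C.2 applies by the adjugate formula.

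For Theorem 2(b), take case 2. Choose $\gamma$ so that $P=P_\gamma(R(z))$ satisfies $\tau(P)^2\le2\Gamma$. If $\sigma_1(P)$ is simple, obtain $N(z)$ by deleting the leading singular component of $P$. Otherwise put $N(z)=P$. In either case,

$$
\operatorname{rank}(P-N(z))\le1,\qquad \|N(z)\|_4^2\le\|N(z)\|_F^2\le4\Gamma .
$$

The matrix $I+P\mathcal L(H)=P_\gamma(I+R(z)H)$ is similar to the real representation of a complex matrix, so its nullity is even. If $I+N(z)\mathcal L(H)$ is invertible, that nullity is at most one, hence zero. This proves (C.4).

When $\sigma_1(P)$ is simple, the deleted component is

$$
\frac{P\operatorname{adj}(sI-P'P)}{\operatorname{tr}\operatorname{adj}(sI-P'P)},\qquad s=\sigma_1(P)^2 .
$$

Both families of matrices $N(z)$ are therefore values of rational functions of $(\operatorname{Im}z,\gamma,s)$ of degree $O(p^2)$, and Lemma C.2 applies to each. For large $C$, Lemma C.1 applies with $\varepsilon=1/2$.

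In either theorem, with probability at least $1-\beta$, one has $\sup_t\|G_t\|_F\le\rho$ and the conclusions of Lemma C.1 at every net point. Fix $z\in\partial\mathbb H$ and a net point $N_0$ within $\delta$ of $N(z)$. For $H=G_t+E$ with $E$ real and $\|E\|\le r_\alpha$,

$$
I+N(z)\mathcal L(H)=(I+N_0Z_t)\bigl[I+N_t\mathcal L(E)+(I-N_tZ_t)(N(z)-N_0)\mathcal L(H)\bigr].
$$

The bracket differs from $I$ by at most $\eta r_\alpha+(1+\eta\rho)\delta(\rho+r_\alpha)<1$ in norm. By (C.4), none of the matrices $K+G_t+E$ has a root on $\partial\mathbb H$. These matrices form a connected set containing $K$. By continuity of the roots, all of them are subcritical. Taking $t=1$ gives $\psi_T=1$. $\square$

## Appendix D. Attainment of the threshold and capacity guarantees

### Proof of Theorem 3(b)

*Construction.* The hypothesis gives $F/2\le1-\varepsilon/2$. By Lemma C.2, take a $\delta$-net $\{R_j\}$ inside $\{R(z):z\in\mathbb H\}$. Put $\varepsilon_0=\varepsilon/4$, $\omega=5/\varepsilon_0$ and $\ell=4/\alpha$.

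For each $j$, write the polar decomposition $R_j^{-1}=OS$, with $O$ unitary and $S\succ0$. Use case 3 with this $O$, and define

$$
N_0=(S-\omega I)^{-1},\qquad b=\tfrac12\operatorname{tr}N_0-\omega,\qquad Y=S+\mathcal L(\widehat K-K)+bI .
$$

Because $\|S^{-1}\|\le\sqrt{F_4}$, a large $C$ ensures that $N_0\succ0$, $\frac12\|N_0\|_F^2\le1-\varepsilon_0$ and $\|N_0\|_4\le2\sqrt{F_4}$. Thus Lemma C.1 applies with $\varepsilon_0$. Let $\mathcal A_j$ be the set of observations for which

$$
Y\succeq(\ell+1)I,\qquad \operatorname{tr}(Y+I)^{-1}\ge2b .
$$

Certify when $\|\widehat K-K\|_F\le\rho$ and $\widehat K\in\mathcal A_j$ for every $j$.

*Power.* Suppose $\widehat K=K+G$. With probability at least $1-\beta$, one has $\|G\|_F\le\rho$ and the conclusions of Lemma C.1 for all $j$. Each path $N_t$ is continuous, Hermitian and invertible, so it stays positive definite. Moreover,

$$
N_1^{-1}=Y+(b_1-\tfrac12\operatorname{tr}N_0)I,\qquad |b_1-\tfrac12\operatorname{tr}N_0|\le1 .
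$$

Hence $Y\succeq(\eta^{-1}-1)I\succeq(\ell+1)I$. Using $\nu/(1+2\nu)\ge\nu-2\nu^2$ for each eigenvalue $\nu$ of $N_1$,

$$
\operatorname{tr}(Y+I)^{-1}\ge\operatorname{tr}(N_1^{-1}+2I)^{-1}
\ge\operatorname{tr}N_1-2\|N_1\|_F^2
\ge\operatorname{tr}N_0-2-8/\varepsilon_0\ge2b .
$$

The rule therefore certifies.

*Validity.* Suppose $\widehat K=K+\Delta+G$ with $m(K+\Delta)\le0$. If $\|\Delta\|_F>2\rho$, certification requires $\|G\|_F>\rho$, which has probability at most $\alpha$.

Otherwise choose $z\in\mathbb H$ and a unit vector $x$ with $(M(z)+\Delta)x=0$. Take $j$ with $\|R_j-R(z)\|\le\delta$ and put $x_j=-R_j\Delta x$. Since $x=-R(z)\Delta x$,

$$
|x_j-x|\le2\rho\delta\le\tfrac12,\qquad
|(R_j^{-1}+\Delta)x_j|=|\Delta(x_j-x)|\le4\rho^2\delta\le\tfrac12\le|x_j| .
$$

The matrix $S+\mathcal L(\Delta)$ is the Hermitian part of $O^*(R_j^{-1}+\Delta)$. It therefore has an eigenvalue $\lambda\le1$, with a deterministic unit eigenvector $v$. It suffices to show that $P\{\widehat K\in\mathcal A_j\}\le\alpha$ for this $j$.

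Let $\chi=(1-\operatorname{dist}_F(\widehat K,\mathcal A_j))_+$, a 1-Lipschitz function of $G$. Where $\chi>0$, the matrix $Y$ is within operator distance one of its value at a point of $\mathcal A_j$. There,

$$
Y\succeq\ell I,\qquad \operatorname{tr}Y^{-1}\ge2b .
$$

In particular $\chi Y^{-1}$, extended by zero, is bounded and Lipschitz. With $Z=\mathcal L(G)$, the identity $1=v^*YY^{-1}v$ reads

$$
1=(\lambda+b)\,v^*Y^{-1}v+v^*ZY^{-1}v .
$$

Multiply by $\chi$, apply Gaussian integration by parts to the last term, and use (C.1). The result is

$$
\begin{aligned}
E\chi={}&E\bigl[\chi\,(\lambda+b-\tfrac12\operatorname{tr}Y^{-1})\,v^*Y^{-1}v\bigr]\\
&-E\bigl[\chi\,v^*\mathcal T(Y^{-1})Y^{-1}v\bigr]
+E\bigl[v^*\mathcal L(\nabla\chi)Y^{-1}v\bigr],
\end{aligned}
$$

where the integrands vanish almost everywhere outside $\{\chi>0\}$. The first term is at most $1/\ell$. The other two have moduli at most $2/\ell^2$ and $1/\ell$. Therefore

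$$
P\{\widehat K\in\mathcal A_j\}\le E\chi\le4/\ell=\alpha .\qquad\square
$$

### Proof of Corollary 5

Apply Theorem 1 to a root of $\det(K+zQ)$ with largest real part. With probability at least $1-\alpha$, the maximum defining $\widehat a_T$ is at least $d(K)$. Thus $\widehat a_T$ is valid.

For any valid bound $\widehat a$, the indicator $\mathbf 1\{\widehat a>a\}$ is a valid certifier at capacity $a$. Theorem 3(a) then gives (a).

Under (3.5), let $\beta\to0$ slowly enough that $F_4\log(p/\beta)=o(F)$. Reporting $a$ when the rule of Theorem 3(b) certifies, and zero otherwise, is a valid bound. This gives (b). Finally, $\widehat a_T>a$ exactly when $\psi_T=1$ at capacity $a$, so Theorem 3(c) gives (c). $\square$
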